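# Sharp Consistency Conditions and Exact Contraction Rates for Group-R2 Priors in High-dimensional Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The Group-R2 prior divides the explained variance of a regression among groups of predictors, and then within groups, by two layers of Dirichlet weights. Aguilar et al. (2025) proved that its posterior is consistent if $p\log n=o(n)$. For $k$-sparse coefficients and known variance, they showed that the fitted mean contracts at rate $(q/n)^{1/4}$, where $q=k\log(epn)$. We give sharp forms of both theorems. First, consistency holds for all coefficient sequences if and only if $\sum_g p_g\log(e+1/c_g)=o(n)$, where $p_g$ and $c_g$ are the size and the Dirichlet shape of group $g$. Second, we determine the worst-case prediction rate as a function of the two total concentrations, for known and unknown variance. For fixed concentrations and unknown variance it is $\{q\log p/(n\log\log q)\}^{1/2}$. For known variance it is the smaller of this and $(q/n)^{1/4}$. The upper bounds need no eigenvalue condition, and the lower bounds hold for many large groups. We also characterize the concentrations that attain $(q/n)^{1/2}$, and give a choice that adapts to sparsity at both levels.

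## 1. Introduction

Predictors often come in known groups, and a prior can use them to decide where the explained variance should lie. The Group-R2 prior of Aguilar et al. (2025) does so by splitting a beta prior on $R^2$ in two stages. Yanchenko et al. (2025) independently proposed a closely related construction. Both extend the R2D2 prior of Zhang et al. (2022).

Aguilar et al. (2025) give two asymptotic guarantees. Their Theorem 3 establishes joint consistency for the coefficients and the residual variance, for bounded coefficients and $p\log n=o(n)$. Their Theorem 4 allows $p>n$ and any design with bounded column norms. It assumes a known variance and gives the prediction rate $(q/n)^{1/4}$. They remark that a better test might improve this rate.

In this work, we determine how far both theorems can be improved. Theorem 1 replaces $p\log n=o(n)$ by a necessary and sufficient condition, removes the bound on the coefficients, and supplies rates. Theorem 2 is a nonasymptotic oracle inequality for an arbitrary mean and unknown variance. Theorem 3 gives the exact worst-case rate. For the prior of their Theorem 4 and polynomially many predictors, the exponent improves from $1/4$ to $1/2$ up to a logarithmic factor, and that factor cannot be removed. For very large $p$, the fourth root turns out to be exact.

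Earlier sparse regression rates for continuous priors mostly require stronger shrinkage than a Dirichlet distribution of fixed total concentration provides. Yang and Dunson (2014) use shapes of order $p^{-\gamma}$ with $\gamma>1$ and a known variance. Song and Liang (2023) allow unknown variance, but assume sparse eigenvalue bounds and that a coefficient is non-negligible with prior probability at most $p^{-1-u}$, $u>0$. Zhang et al. (2022) obtain near-minimax rates for the ungrouped R2D2 prior. Bhattacharya et al. (2015) do treat fixed concentration, for one Dirichlet layer in the normal means model. For groups, Bai et al. (2022) obtain rates under eigenvalue conditions. Prediction rates without such conditions are known for priors with point masses (Castillo et al., 2015; Gao et al., 2020; Jeong, 2025). Most recently, Aguilar et al. (2026) proved rates in growing dimension for R2 priors with logistic-normal weights, without using sparsity. To our knowledge, neither a necessary and sufficient consistency condition nor an exact worst-case rate was previously known for a Dirichlet variance decomposition in regression.

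## 2. Methods

Section 2.1 recalls the prior. Section 2.2 gives the two shrinkage properties on which our results rest. Section 2.3 contains the main theorems, and Section 2.4 their consequences for the hyperparameters. The proofs are in the Appendix.

### 2.1 Group-R2 decomposition priors

We observe $y=\mu+\varepsilon$ with $\varepsilon\sim\mathrm{Normal}_n(0,\sigma^{2\star}I)$ and $\sigma^\star$ fixed. Unless stated otherwise, $\mu=Xb^\star$. The $p$ columns of the fixed design $X$ form $G$ groups of sizes $p_g$. The fitted model is $y\sim\mathrm{Normal}_n(Xb,\sigma^2I)$, with conditionally independent coefficients

$$b_{gl}\sim\mathrm{Normal}(0,\sigma^2u_{gl}),\qquad u_{gl}=\tau^2\phi_g\varphi_{gl},$$

and independent

$$\phi\sim\mathrm{Dirichlet}(a_G,\dots,a_G),\quad \varphi_g\sim\mathrm{Dirichlet}(c_g,\dots,c_g),\quad \tau^2\sim\mathrm{BetaPrime}(a_1,a_2).$$

The total concentrations are $\alpha=Ga_G$ and $\zeta_g=p_gc_g$. We say that the variance is *unknown* if $\sigma^2$ has an independent, fixed, proper prior with a continuous positive density near $\sigma^{2\star}$. It is *known* if this prior is the point mass at $\sigma^{2\star}$.

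We use two sets of conditions, in which all bounds are fixed positive constants.

- **(D)** The eigenvalues of $X'X/n$ lie in $[d_-,d_+]$. Moreover $a_-\le a_G\le a_+$, $c_-/p_g\le c_g\le c_+$, $a_-\le a_1\le a_+G$, and $a_2$ is fixed.
- **(S)** $\max_j\|X_j\|\le K\sqrt n$, the concentrations $\alpha,\zeta_g$ are at most $B$, and $a_1,a_2$ are fixed.

Condition (D) collects the design and prior assumptions of Theorem 3 of Aguilar et al. (2025). Condition (S) includes those of their Theorem 4, where $\alpha$ and $\zeta_g=\zeta$ are fixed.

Dependence on $n$ is suppressed, and $\|\cdot\|$ is the Euclidean norm. Constants $c,C>0$ depend only on fixed quantities and may change between lines. For a set $S$ of columns, $S_g$ is its part in group $g$, and $P_S^\perp$ projects onto the orthogonal complement of its span.

### 2.2 Shrinkage properties

Our first result limits how far the posterior can move from the least squares estimate $\hat b$. Define

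$$H=\sum_{g=1}^G p_g\log(e+1/c_g).$$

**Proposition 1 (Total shrinkage).** *Under (D), for every $y\in\mathbb R^n$ and $\sigma>0$,*

$$\mathbb E\left[\exp\left\{\frac{\|X(b-\hat b)\|^2}{8\sigma^2}\right\}\,\middle|\,y,\sigma\right]\le e^{CH}.$$

For $p>n$ we need to know that the prior favors means that are close to the span of few columns. Counting the large variances $u_{gl}$ is too crude, since the heavy tail of $\tau^2$ can make many of them large at once. We instead discount means that are far from a given point. This gives a bound that depends neither on the design nor on the global scale.

**Proposition 2 (Approximate sparsity).** *Let $\alpha\le B$, let $r_g,t_g\ge0$, and put $w(S)=\sum_g(r_g\mathbf 1\{S_g\ne\emptyset\}+t_g|S_g|)$. For every $X$, $\mu$, $\tau$, $\sigma$ and $\lambda>0$,*

$$
\begin{aligned}
&\mathbb E\left[\exp\left\{\min_S\big(\lambda\|P_S^\perp Xb\|^2+w(S)\big)-\frac\lambda2\|Xb-\mu\|^2\right\}\,\middle|\,\tau,\sigma\right]\\
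&\qquad\le\frac{C}{\alpha}\prod_{g=1}^G\left\{1+120\,a_Ge^{r_g+t_g}\exp(120\,\zeta_ge^{t_g})\right\},
\end{aligned}\tag{1}
$$

*where $C$ depends only on $B$.*

The proof bounds an exponential moment of the group-wise effective numbers of coefficients $m_{\mathrm{eff},g}$, which Aguilar et al. (2025) use for prior elicitation. A determinantal sampling identity (Dereziński et al., 2020) then turns effective numbers into actual sets of columns.

### 2.3 Posterior consistency

We begin with designs of full column rank.

**Theorem 1 (A necessary and sufficient condition).** *Assume (D) and unknown variance.*

*(a) Suppose $H=o(n)$. For every sequence $b^\star\in\mathbb R^p$ and every $\epsilon>0$,*

$$\Pi\big(\|b-b^\star\|>\epsilon\ \text{ or }\ |\sigma^2-\sigma^{2\star}|>\epsilon\mid y\big)\to0\quad\text{almost surely.}$$

*Moreover, for every $R_n\to\infty$,*

$$\sup_{b^\star\in\mathbb R^p}E_\star\Pi\left(\|b-b^\star\|>R_n\sqrt{\frac Hn}\ \text{ or }\ |\sigma^2-\sigma^{2\star}|>R_n\Big(\frac Hn+\frac1{\sqrt n}\Big)\,\middle|\,y\right)\to0 .$$

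*(b) Suppose $H\ne o(n)$. Then there are $\epsilon>0$ and a sequence $b^\star$ with $\sup_n\|b^\star\|_\infty<\infty$ such that $E_\star\Pi(\|b-b^\star\|>\epsilon\mid y)\not\to0$.*

Since $H\le Cp\log(ep)$, part (a) contains Theorem 3 of Aguilar et al. (2025). If the $c_g$ are bounded below, as in their simulations, the condition is $p=o(n)$ and the rate is the minimax rate $\sqrt{p/n}$. Under the coupling $c_g=a_G/p_g$, the condition is $\sum_gp_g\log(ep_g)=o(n)$. Part (b) applies to every design sequence satisfying (D). For $g$-priors, conditions of this necessary and sufficient kind were found by Sparks et al. (2015).

We now allow any rank and any mean. For a nonempty set $S$ that meets $s$ groups and a vector $\beta$ supported on $S$, let

$$q(\beta,S)=\|X\beta-\mu\|^2+s\log\Big(e+\frac1{a_G}\Big)+\sum_g|S_g|\log\Big(e+\frac1{c_g}\Big)+2|S|\log\{n(e+\|\beta\|_\infty)\}.$$

For $0<\kappa\le1$, let

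$$\Psi(\kappa)=\sum_g\log\left\{1+a_G(Gp_g)^\kappa\exp(330\,\zeta_gp_g^\kappa)\right\}.$$

**Theorem 2 (Oracle inequality).** *Assume (S), with known or unknown variance. For every $\mu\in\mathbb R^n$, every $(\beta,S)$ and $q$ with $q(\beta,S)\le q\le cn$, and every $\kappa\in(0,1]$, the event*

$$\|Xb-\mu\|^2\le C\,\frac{q+\Psi(\kappa)}{\kappa},\qquad\left|\sigma^2+\frac{\|Xb-\mu\|^2}{n}-\sigma^{2\star}\right|\le C\sqrt{\frac qn}\tag{2}$$

*has expected posterior probability at least $1-Ce^{-q}$.*

Optimizing over $\kappa$ gives a rate that cannot be improved. Write $d_n=\|X(b-b^\star)\|/\sqrt n$. For $k\ge1$ and a common concentration $\zeta_g=\zeta$, set

$$q=k\log(epn),\quad L=\log\Big(e+\frac q\alpha\Big),\quad t=\min\Big\{L,\log\Big(e+\frac L\zeta\Big)\Big\},\quad\rho=\max\Big\{1,\frac{\log(ep)}t\Big\},$$

and

$$\epsilon_n^2=\begin{cases}\rho q/n,&\text{unknown variance},\\ \min\{\rho q/n,\sqrt{q/n}\},&\text{known variance}.\end{cases}$$

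**Theorem 3 (Exact worst-case prediction rate).** *Let $a_1,a_2$ be fixed, $(epn)^{-B}\le\alpha,\zeta\le B$, and $q=o(n)$.*

*(a) For every partition, every design with $\max_j\|X_j\|\le K\sqrt n$, and every $b^\star$ with $\|b^\star\|_0\le k$ and $\|b^\star\|_\infty\le n^B$,*

$$\Pi(d_n>C\epsilon_n\mid y)\to0\quad\text{almost surely.}$$

*(b) Suppose all groups have size $M$, $k\to\infty$, $\rho q=O(n)$, and*

$$\min\{M,\ G/k,\ p/k^2\}\ge(pn)^\delta\tag{3}$$

*for a fixed $\delta>0$. Then there are designs with $\max_j\|X_j\|\le3\sqrt n$ and $k$-sparse vectors with $\sup_n\|b^\star\|_\infty<\infty$ such that*

$$E_\star\Pi(d_n\le c\epsilon_n\mid y)\to0 .$$

For fixed $\alpha$ and $\zeta$ we have $t\asymp\log\log q$. Theorem 3 then has three consequences for Theorem 4 of Aguilar et al. (2025).

1. For $p$ polynomial in $n$, the rate improves from $(k\log n/n)^{1/4}$ to $\{k\log^2n/(n\log\log q)\}^{1/2}$ whenever the latter is smaller. The latter rate also holds with unknown variance.
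2. In the range of part (b), the fourth root is the exact known-variance rate when $k\log^3p\gtrsim n(\log\log q)^2$. An example is $G=M$, $\log p\asymp n^{1/3}$ and $k\asymp n^{1/6}$.
3. With unknown variance, $q=o(n)$ does not ensure consistency. For $G=M=n^2$ and $k\asymp n\log\log n/\log^2n$, we have $q=o(n)$ but $\epsilon_n\asymp1$.

The iterated logarithm comes from the second Dirichlet layer. Informally, activating $m$ coefficients in batches of $d$ per group lowers the log prior probability by about $(m/d)\log m+m\log d$. For $d\asymp\log m$ this is only $m\log\log m$, while each active coefficient can add squared error of order $\log p$ without being detected.

The designs in part (b) satisfy $\|Xv\|^2\ge n\|v\|^2/13$ for all $v$ with at most $ck\rho$ nonzero entries. A sparse eigenvalue condition of that order therefore does not remove the factor $\rho$.

### 2.4 Hyperparameter specification

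Under the assumptions of Theorem 3(b), the rate $(q/n)^{1/2}$ holds on all designs exactly when $\rho=O(1)$. This happens if and only if $\zeta\le p^{-c}$ and $k/\alpha\ge p^{c}$ for some $c>0$ and all large $n$. Three specifications compare as follows in that range.

| Specification | Order of $\rho$ |
|---|---|
| Fixed $\alpha$ and $\zeta$ | $\log p/\log\log q$ |
| Full coupling with a fixed $R^2$ prior: $\alpha=a_1$, $\zeta=a_1/G$ | $\log p/\log q$ |
| $\alpha,\zeta\le p^{-c}$ | $1$ |

Polynomially small concentrations were used for a single Dirichlet layer by Yang and Dunson (2014) and Bhattacharya et al. (2015). Applied to both layers, they also exploit the grouping.

**Corollary 1 (Adaptation at both levels).** *Fix $\upsilon\in(0,2]$ and assume (S) with $a_G=G^{-1}p^{-\upsilon}$ and $c_g=p_g^{-1-\upsilon}$. Let $b^\star\neq0$ have $s$ active groups and $k_g$ nonzero entries in group $g$, with $\|b^\star\|_\infty\le n^B$. Put*

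$$\bar q=s\log(ep)+\sum_gk_g\log(enp_g).$$

*If $\bar q=o(n)$, then $\Pi(d_n^2>C\bar q/n\mid y)\to0$ almost surely, with known or unknown variance.*

This prior does not depend on $n$, on the sparsity, or on the entries of $X$, and the beta prior on $R^2$ is an arbitrary fixed one. For groups of size $M$ and $k=\sum_gk_g$, we have $\bar q\asymp s\log G+k\log(enM)$. For well-conditioned designs, the minimax squared rate under sparsity at both levels is $\{s\log(eG/s)+k\log(esM/k)\}/n$ (Cai et al., 2022; Li et al., 2022). The two agree in order when $s\le G^{1-\delta}$, $k/s\le M^{1-\delta}$ and $M\ge n^\delta$.

## 3. Discussion

The Dirichlet shapes act in opposite directions in the two regimes. For dense coefficients, small $c_g$ restricts the dimension at which consistency is possible. For sparse coefficients and many large groups, a polynomially small within-group concentration is needed for the optimal worst-case rate.

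Our results have limits. The lower bound in Theorem 3 concerns the worst design and requires (3), so particular designs or small groups may allow faster rates. The term $k\log n$ in Corollary 1 can exceed the minimax rate when groups are small. Finally, the numerical constants are not optimized and should not be used for tuning.

## Appendix A. Proofs

Dividing $y$, $b$ and $\sigma$ by $\sigma^\star$, we may assume $\sigma^\star=1$. Write $\Lambda=\operatorname{diag}(u)$ and $\Sigma=X\Lambda X'$. Let $f_v$ be the $\mathrm{Normal}(0,vI)$ density in the relevant dimension, and let $D_n=\int f_{\sigma^2}(y-Xb)/f_1(y-\mu)\,d\Pi$. All gamma variables have rate one.

We use three facts repeatedly. First, as in Ghosal et al. (2000), for any parameter set $U$, test $\psi$ and $x>0$,

$$E_\star\Pi(U\mid y)\le P_\star(D_n<e^{-x})+E_\star\psi+e^x\int_UE_{b,\sigma}(1-\psi)\,d\Pi.\tag{4}$$

Taking $\psi=0$ to prove lower bounds follows Castillo (2008).

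Second, $y'(I+\Sigma)^{-1}y=\min_\beta\{\|y-X\beta\|^2+\beta'\Lambda^{-1}\beta\}$. Hence, given $u$ and $\sigma^2\in[1,1+1/n]$, the likelihood ratio integrated over $b$ is, for every $\beta$, at least

$$\exp\left[-\tfrac12\left\{1+\log\det(I+\Sigma)+\beta'\Lambda^{-1}\beta+\|y-X\beta\|^2-\|\varepsilon\|^2\right\}\right].\tag{5}$$

This range of $\sigma^2$ has prior probability at least $c/n$.

Third, $\int_0^zx^{a-1}e^{-x}dx\ge z^ae^{-z}/a$. Thus any positive multiple of a $\mathrm{Gamma}(a)$ variable, possibly conditioned to lie below a threshold, has

$$\text{density at most }a/z\text{ at every }z>0.\tag{6}$$

### Proof of Proposition 1

Put $z=X\hat b$, $Q(u)=z'(I+\Sigma)^{-1}z/\sigma^2$ and $F(u)=\det(I+\Sigma)^{-1/2}e^{-Q(u)/2}$. Given $(y,\sigma)$, the posterior of $u$ is proportional to $F\,d\Pi$. We construct a random enlargement of $u$ that halves $Q$ and whose law is at most $e^{CH}\Pi$.

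**Raising the scales.** To *raise* $x>0$ with floor $w$ and shape $a$, keep $x$ if $x\ge w$. Otherwise, replace it by a draw from the density proportional to $x^{a-1}$ on $[w,2w]$. The image of the measure $x^{a-1}dx$ is at most $1+1/(2^a-1)\le1+2/a$ times that measure.

Let $w=1/(nd_-)$, so that $pw\le1/d_-$. Write $T=\tau^2$ and $T_g=T\phi_g$. Starting from $u\sim\Pi$, perform four steps.

1. Raise $T$ with floor $pw$ and shape $a_1$, keeping all proportions. The remaining factor $(1+T)^{-a_1-a_2}$ of its density falls by a factor of at most $(1+2/d_-)^{a_1+a_2}$. The new law is at most $e^{Cp}\Pi$ and is supported on $T\ge pw$.
2. Raise each $T_g$ with floor $p_gw$ and shape $a_G$, keeping the $\varphi_g$. The density of $(T_g)$ is proportional to $\chi(T)\prod_gT_g^{a_G-1}$, where $\chi(T)=T^{a_1-\alpha}(1+T)^{-a_1-a_2}$. Since $T\ge pw$, this step at most triples $T$, so it changes $\log\chi$ by at most $Cp$. The new law is at most $e^{Cp}\Pi$ and is supported on $\{T_g\ge p_gw\text{ for all }g\}$.
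3. Raise each $u_{gl}$ with floor $w$ and shape $c_g$. The density of $u$ is proportional to $\chi(T)\prod_gT_g^{a_G-\zeta_g}\prod_{g,l}u_{gl}^{c_g-1}$. Each $T_g$ at most triples, and $\sum_g|a_G-\zeta_g|\le Cp$. The new law is at most $e^{Cp}\prod_g(1+2/c_g)^{p_g}\,\Pi\le e^{CH}\Pi$.
4. Multiply $T$ by three. This costs a further factor of at most $3^{a_2}$.

Call the result $\tilde u$, with matrix $\tilde\Sigma$. After step 3, the $j$th coordinate is at least $\max(u_j,w)$, and the sum of the coordinates has grown by at most $6pw$. Therefore $\tilde u_j\ge2u_j+w$ and

$$\log\det(I+\tilde\Sigma)\le\log\det(I+\Sigma)+6pw\,nd_++p\log3\le\log\det(I+\Sigma)+Cp .$$

On the column space of $X$ we have $wXX'\succeq I$, so $I+\tilde\Sigma\succeq2(I+\Sigma)$ there. Hence $Q(\tilde u)\le Q(u)/2$ and $F(\tilde u)\ge e^{-Cp}e^{Q(u)/4}F(u)$. Since $\mathbb EF(\tilde u)\le e^{CH}\mathbb EF(u)$, we obtain

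$$\mathbb E(e^{Q/4}\mid y,\sigma)\le e^{CH}.\tag{7}$$

**The coefficients.** Given $(u,\sigma,y)$, the vector $Xb-z$ is normal with mean $-(I+\Sigma)^{-1}z$, whose squared norm is at most $\sigma^2Q$. Its covariance has rank $p$ and is at most $\sigma^2I$. The conditional expectation of $\exp\{\|Xb-z\|^2/(8\sigma^2)\}$ is therefore at most $2^{p/2}e^{Q/4}$, and (7) finishes the proof. ∎

### Proof of Proposition 2

For positive semidefinite $V$, write $m(V)=\operatorname{tr}\{V(I+V)^{-1}\}$. We first treat one group.

**Lemma 1.** *Let $Z_1,\dots,Z_D$ be independent $\mathrm{Gamma}(a)$ variables, $\zeta=Da$, and $V=\sum_lZ_lx_lx_l'$ for fixed vectors $x_l$. For $t\ge0$ and $0<\vartheta\le1$,*

$$\int_0^\infty\mathbb E\left[\det(I+\gamma V)^{-\vartheta}\{e^{t\,m(\gamma V)}-1\}\right]\frac{d\gamma}\gamma\le(2+1/\vartheta)\,e^t\exp(\zeta e^t/\vartheta).$$

*Proof.* We may discard zero vectors. Condition on the index $j$ that maximizes $Z_l\|x_l\|^2$ and on $Z_j$. The other $Z_l$ are then independent truncated gamma variables. Substitute $v=\gamma Z_j\|x_j\|^2$, so that $d\gamma/\gamma=dv/v$.

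Fix $v$ and add the rank-one terms of $\gamma V$ one at a time, starting with term $j$. Let $v_l=\gamma Z_lx_l'(I+V_{<l})^{-1}x_l$, where $V_{<l}$ is the sum of the terms added earlier. Then $v_j=v$, every $v_l\le v$, and

$$\det(I+\gamma V)=\prod_l(1+v_l),\qquad m(\gamma V)=\sum_l\gamma Z_lx_l'(I+\gamma V)^{-1}x_l\le\sum_l\frac{v_l}{1+v_l}.$$

By (6), given the earlier terms, $v_l$ has density at most $a/z$ for $l\ne j$. Since $e^{tx}\le1+e^tx$ on $[0,1]$, the conditional expectations satisfy

$$\mathbb E\big[(1+v_l)^{-\vartheta}e^{tv_l/(1+v_l)}\big]\le1+ae^t\int_0^\infty\frac{dz}{(1+z)^{1+\vartheta}}=1+\frac{ae^t}\vartheta,\qquad\mathbb E\,e^{tv_l/(1+v_l)}\le1+ae^tv .$$

For $v>1$, the first bound shows that the integrand is at most $v^{-\vartheta}e^t\exp(\zeta e^t/\vartheta)$. For $v\le1$, the second shows that it is at most $(1+e^tv)\exp(\zeta e^tv)-1$. This is convex in $v$ and vanishes at zero, so it is at most $2ve^t\exp(\zeta e^t)$. Integrating against $dv/v$ gives the lemma. ∎

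**Choice of columns.** Put $\theta=Xb$, $x_j=(8\lambda\sigma^2u_j)^{1/2}X_j$, $V_g=\sum_{j\in g}x_jx_j'$ and $V=\sum_gV_g$. Define $m_g=\operatorname{tr}\{V_g(I+V)^{-1}\}$. Draw $S$ with probability proportional to the Gram determinant of $(x_j)_{j\in S}$. These determinants sum to $\det(I+V)$. Applying this identity after appending $\theta$, and after deleting $x_j$, gives

$$\mathbb E_S\|P_S^\perp\theta\|^2=\frac{\det(I+V+\theta\theta')}{\det(I+V)}-1=\theta'(I+V)^{-1}\theta,\qquad\Pr(j\in S)=x_j'(I+V)^{-1}x_j .$$

The first formula is Lemma 5 of Dereziński et al. (2020). Bounding a minimum by an average,

$$\min_S\{\lambda\|P_S^\perp\theta\|^2+w(S)\}\le\lambda\theta'(I+V)^{-1}\theta+\sum_g\{r_g\min(1,m_g)+t_gm_g\}.$$

**Integration over the coefficients.** Given the scales, $\theta\sim\mathrm{Normal}(0,V/(8\lambda))$. If $\xi_i$ are the eigenvalues of $V$, then

$$\mathbb Ee^{2\lambda\theta'(I+V)^{-1}\theta}=\prod_i\Big(1-\frac{\xi_i}{2(1+\xi_i)}\Big)^{-1/2}\le e^{m(V)/2},$$

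$$\mathbb Ee^{-\lambda\|\theta-\mu\|^2}\le\det(I+V/4)^{-1/2}\le\det(I+V)^{-1/8}.$$

By Cauchy–Schwarz and $m(V)=\sum_gm_g$, the left side of (1) is at most

$$\mathbb E\Big[\det(I+V)^{-1/16}\prod_gF_g(m_g)\Big],\qquad F_g(x)=\exp\{r_g\min(1,x)+(t_g+\tfrac14)x\}.\tag{8}$$

**Integration over the allocations.** Let $Y_+\sim\mathrm{Gamma}(\alpha)$ be independent of everything else. Then the $Y_g=Y_+\phi_g$ are independent $\mathrm{Gamma}(a_G)$ variables. The event $1\le Y_+\le2$ has probability at least $\alpha/C$. On it, multiplying all $V_g$ by $Y_+$ decreases no $m_g$, and $\det(I+Y_+V)\le\det(I+V)^2$. At the price of a factor $C/\alpha$, we may therefore replace $\phi_g$ by $Y_g$ and $1/16$ by $\vartheta=1/32$ in (8). The $V_g$ are now independent.

Let $V_{<g}=\sum_{h<g}V_h$ and $\tilde V_g=(I+V_{<g})^{-1/2}V_g(I+V_{<g})^{-1/2}$. Then

$$\det(I+V)=\prod_g\det(I+\tilde V_g),\qquad m_g\le m(\tilde V_g).$$

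Represent $\varphi_g$ by normalized independent $\mathrm{Gamma}(c_g)$ variables $Z_{gl}$. Given the earlier groups, $\tilde V_g=\gamma\sum_lZ_{gl}\tilde x_l\tilde x_l'$ with fixed $\tilde x_l$ and $\gamma=Y_g/\sum_lZ_{gl}$. Given the $Z_{gl}$, the density of $\gamma$ is at most $a_G/\gamma$ by (6). Also, $e^{r\min(1,x)}\le1+e^rx$ implies

$$F_g(x)-1\le e^{r_g}\{e^{(t_g+5/4)x}-1\}.$$

Lemma 1 with $t=t_g+5/4$, together with $34e^{5/4}<120$, now yields

$$\mathbb E\big[\det(I+\tilde V_g)^{-\vartheta}F_g(m(\tilde V_g))\mid V_1,\dots,V_{g-1}\big]\le1+120\,a_Ge^{r_g+t_g}\exp(120\,\zeta_ge^{t_g}).$$

Iterating over the groups proves (1). ∎

### Proof of Theorem 1

**Sufficiency.** Put $\hat v=\|y-X\hat b\|^2/n$ and $x=\log(\sigma^2/\hat v)$. Up to an additive constant, the log marginal likelihood of $x$ is

$$-\tfrac n2(x+e^{-x}-1)+\log\mathbb EF(u),$$

with $F$ from the proof of Proposition 1. The derivative of the second term is $\mathbb E(Q/2\mid y,\sigma)$, which lies in $[0,CH]$ by (7).

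We have $x+e^{-x}-1\ge\min(x^2,|x|)/3$ for all $x$, and $x+e^{-x}-1\le x^2/2$ for $x\ge0$. Relative to $x=0$, the marginal likelihood is thus at least $e^{-1/4}$ on $[0,n^{-1/2}]$. For large $n$ and a suitable $C'$, it is at most $\exp\{-n\min(x^2,|x|)/12\}$ on $|x|\ge C'H/n$. If $\hat v$ is close enough to one, the prior density of $x$ is bounded above and away from zero on a fixed neighborhood of zero. Integrating inside and outside that neighborhood gives, for $R\ge0$,

$$\Pi\big(|x|>C'H/n+R/\sqrt n\mid y\big)\le Ce^{-R^2/12}+C\sqrt n\,e^{-cn}.$$

Proposition 1 gives

$$\Pi(\|b-\hat b\|>r,\ \sigma^2\le2\mid y)\le\exp(CH-nd_-r^2/16).$$

Finally, whatever $b^\star$ is, $\|X(\hat b-b^\star)\|^2\sim\chi^2_p$ and $n\hat v\sim\chi^2_{n-p}$. Since $p\le H$, this proves the uniform rates. Chi-squared tail bounds and the Borel–Cantelli lemma give $\|\hat b-b^\star\|\to0$ and $\hat v\to1$ almost surely, which completes part (a).

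**Necessity.** Pass to a subsequence on which $H\ge cn$, and either $p\ge cn$ or $p=o(n)$.

In the first case we use Assouad's argument. Draw $b^\star$ uniformly from $\{\pm n^{-1/2}\}^p$. Changing one sign moves the mean by at most $2\sqrt{d_+}$. Any rule, including a posterior draw, therefore misses each sign with probability at least $\pi_0=\Phi(-\sqrt{d_+})$. For some vertex $b^\star$, a posterior draw then misses at least $\pi_0p/2$ signs with probability at least $\pi_0/2$. On this event $\|b-b^\star\|^2\ge\pi_0p/(2n)\ge c$.

In the second case, put $h_g=\log(e+1/c_g)$ and $b^\star_{gl}=\{h_g/(4d_+n)\}^{1/2}$. These entries are bounded, $\|b^\star\|^2\ge c$, and $cH\le\|\mu\|^2\le H/4$. On $U=\{\|b-b^\star\|^2\le\|b^\star\|^2/8\}$ we have

$$N(b):=\sum_{g,l}h_g\mathbf 1\{b^\star_{gl}/2\le b_{gl}\le3b^\star_{gl}/2\}\ge H/2 .$$

Condition on $(\sigma,\tau,\phi)$ and introduce independent $Z_{g+}\sim\mathrm{Gamma}(\zeta_g)$. Since $\zeta_g\ge c_-$, all $Z_{g+}$ lie in $[\zeta_g/2,2\zeta_g]$ with probability at least $C^{-G}$. On that event, the indicator in $N(b)$ forces $Z_{g+}b_{gl}^2$ into a fixed interval with endpoint ratio 36. The variables $Z_{g+}b_{gl}^2$ are independent, and each is a $\mathrm{Gamma}(c_g)$ variable times an independent factor. By (6),

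$$\mathbb Ee^{N(b)}\le C^G\prod_g(1+e^{h_g}c_g\log36)^{p_g}\le e^{Cp}.$$

Hence $\Pi(U)\le e^{-H/2+o(H)}$.

The event $\tau^2\le p/n$ has prior probability at least $\exp\{-Cp\log(en/p)\}=e^{-o(H)}$, and on it $\log\det(I+\Sigma)\le d_+p$. By (5) with $\beta=0$,

$$D_n\ge\exp\{-\|\mu\|^2/2-\mu'\varepsilon-o(H)\}\ge e^{-H/4-o(H)}$$

with probability tending to one. Now (4) gives $E_\star\Pi(U\mid y)\to0$. ∎

### Proof of Theorem 2

We use a refinement of the Dirichlet bound in the proof of Theorem 4 of Aguilar et al. (2025). It keeps track of the concentration.

**Lemma 2.** *Let $U$ be symmetric Dirichlet in dimension $D$ with shape $a$, where $Da\le B$. For a set $J$ of $d\ge1$ coordinates and $0<\eta\le1/2$,*

$$\Pr\Big(\sum_{j\notin J}U_j\le\eta,\ \ \frac1{4d}\le U_j\le\frac2d\ \text{ for }j\in J\Big)\ge C^{-d}a^{d-1}D^{-1}\eta^B .$$

*Proof.* Let $R=\sum_{j\in J}U_j$. If $d<D$, then $1-R\sim\mathrm{Beta}((D-d)a,da)$, and

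$$\Pr(1-R\le\eta)\ge2^{-B}\eta^B\,\frac dD\,\frac{\Gamma(Da+1)}{\Gamma(da+1)\Gamma((D-d)a+1)}\ge\frac{\eta^B}{CD}.$$

The final bound is trivial if $d=D$. The vector $U_J/R$ is Dirichlet and independent of $R$. Where all its coordinates lie in $[1/(2d),2/d]$, its density relative to the uniform distribution on the simplex is at least

$$\frac{a^{d-1}\Gamma(da+1)}{\Gamma(a+1)^d\,d!}\,(d/2)^d(2d)^{-B}\ge C^{-d}a^{d-1}.$$

Normalizing $d$ exponential variables that lie in $[1,2]$ shows that this region has uniform probability at least $(e^{-1}-e^{-2})^d$. ∎

**Integrated likelihood.** Let $k=|S|\le n$, $N=n(e+\|\beta\|_\infty)$ and $\eta=N^{-3}$. Apply Lemma 2 to $\phi$ with the groups that meet $S$, and to each corresponding $\varphi_g$ with $S_g$. Require also $N^2\le\tau^2\le2N^2$. Since $D^{-1}\ge a/B$ in the lemma, the resulting event has probability at least $e^{-Cq}$.

On this event, $u_j\ge N^2/(16k^2)$ for $j\in S$, so $\beta'\Lambda^{-1}\beta\le16k$. Moreover $\sum_{j\notin S}u_j\le4N^2\eta$, so

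$$\log\det(I+\Sigma)\le k\log(1+2N^2K^2n)+4K^2\le Cq .$$

With probability at least $1-e^{-q}$, we have $\|y-X\beta\|^2-\|\varepsilon\|^2\le4q$. Thus (5) gives

$$P_\star(D_n<e^{-C_1q})\le e^{-q}.$$

Put $x=(C_1+1)q$ and $\Delta=5\sqrt{x/n}$, and take $c$ small enough that $\Delta\le1/3$. Write $\theta=Xb$ and $r=\|\theta-\mu\|$.

**Testing the total variance.** A noncentral variable $\chi^2_n(\nu)$ differs from $n+\nu$ by more than $2\sqrt{(n+2\nu)x}+2x$ with probability at most $2e^{-x}$ (Birgé, 2001, Lemma 8.1). Let $v=\sigma^2+r^2/n$. Under $(b,\sigma)$, the statistic $\|y-\mu\|^2/n$ therefore lies in $[v(1-\Delta),v(1+\Delta)]$ with probability at least $1-2e^{-x}$.

Let $\psi_1$ reject when this statistic is outside $[1-\Delta,1+\Delta]$. Its level is at most $2e^{-x}$, and so is its acceptance probability whenever $|v-1|>3\Delta$. The remaining parameters satisfy the second inequality in (2) and have $\sigma^2\le2$.

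**Testing the mean.** For a set $J$ of columns, let

$$\ell(J)=\sum_{g:J_g\ne\emptyset}\{\log(eG)+|J_g|\log(ep_g)\}.$$

Then $\sum_Je^{-\ell(J)}\le\{1+(e^{1/e}-1)/(eG)\}^G\le2$. Let $\bar P_J$ project onto the span of $\mu$ and the columns in $J$, which has dimension at most $\ell(J)+x$. Let $\psi_2$ reject if

$$\|\bar P_J(y-\mu)\|>3\sqrt{\ell(J)+x}\quad\text{for some }J.$$

By Gaussian concentration and a union bound, its level is at most $2e^{-x}$.

Apply Proposition 2 with $w=\kappa\ell$ and $\lambda=\kappa/144$. Since $\log(1/\alpha)\le q$, the logarithm of the right side of (1) is at most $C\{q+\Psi(\kappa)\}$. By Markov's inequality, outside a set of prior probability at most $e^{-x}$ there is a $J$ with

$$\frac{\|P_J^\perp\theta\|^2}{144}+\ell(J)\le\frac{r^2}{288}+R,\qquad R=C_2\,\frac{q+\Psi(\kappa)}\kappa\ge x .$$

Suppose that also $r^2\ge576R$. Then $\|P_J^\perp\theta\|^2\le3r^2/4$, which implies $\|\bar P_J(\theta-\mu)\|\ge r/2$. Moreover $3\sqrt{\ell(J)+x}\le r/4$. Considering the component of $y-\mu$ along $\bar P_J(\theta-\mu)$, we see that for $\sigma^2\le2$ the test $\psi_2$ accepts with probability at most $e^{-r^2/64}\le e^{-x}$.

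**Posterior concentration.** Apply (4) with threshold $e^{-C_1q}$ and $\psi=\max(\psi_1,\psi_2)$. The complement of (2) has expected posterior probability at most $e^{-q}+4e^{-x}+4e^{C_1q-x}\le9e^{-q}$. ∎

### Proof of Corollary 1

Take $\beta=b^\star$ with its support, so that $q(\beta,S)\le C\bar q$, and take $\kappa=\upsilon/2$. Then $a_G(Gp_g)^\kappa\le1/G$ and $\zeta_gp_g^\kappa\le1$, so $\Psi(\kappa)\le C$. Apply Theorem 2. Its error bound is at most $Cn^{-2}$, because $q(\beta,S)\ge2\log n$. The posterior probabilities are therefore summable almost surely. ∎

### Proof of Theorem 3

The definitions of $t$ and $L$ give

$$1\le t\le L,\qquad\zeta e^{t/2}\le(e\zeta^2+\zeta L)^{1/2}\le C\sqrt L,\qquad\alpha e^L\le Cq .\tag{9}$$

**Upper bound.** Let $S$ be the support of $b^\star$, or a singleton if $b^\star=0$. Then $q(b^\star,S)\le Cq$. For $\kappa=1/(4\rho)$ we have $p^\kappa\le e^{t/4}$, and (9) gives

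$$\Psi(\kappa)\le\alpha\exp(L/2+C\sqrt L)\le Cq .$$

The first inequality in (2) becomes $d_n^2\le C\rho q/n$. For known variance, the second becomes $d_n^2\le C\sqrt{q/n}$. Almost sure convergence follows as in Corollary 1. This proves (a).

For (b), we build a design with many columns that are weakly correlated with the true mean. Together they imitate it at a lower prior cost than the true columns, and the error they add looks like noise. By (3), $\log(epn)\asymp\log p$. Hence $\log q\le CL\le C\log p=o(q)$ and $\rho\asymp(\log p)/t$. Throughout, $n$ is large.

**The design.** Let $m=\lfloor c_0q/t\rfloor$, with $c_0\in(0,1)$ so small that $m\log p\le n/64$. Then $m\asymp k\rho$ and $m=o(n)$. Split $\mathbb R^n=\mathbb R^k\oplus\mathbb R^{n-k}$. Let $e_1,\dots,e_k$ be the standard basis of the first summand and $\bar e=k^{-1/2}\sum_ie_i$.

For $i\le k$, the first column of group $i$ is the *signal* column $\sqrt n\,e_i$. Every other column is

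$$X_j=\sqrt{n/m}\;\bar e+W_j,$$

with independent standard normal vectors $W_j$ in the second summand. The truth is $\mu=A\bar e$, so each signal coefficient equals $A/\sqrt{nk}$. We choose $A$ below.

The smallest singular value of an $n'\times m$ standard normal matrix is at least $\sqrt{n'}-\sqrt m-z$ with probability at least $1-e^{-z^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $z=\sqrt n/4$ and a union bound over column sets. With probability tending to one,

$$\max_j\|W_j\|\le2\sqrt n,\qquad\|Wv\|\ge\tfrac12\sqrt n\,\|v\|\quad\text{whenever }\|v\|_0\le m.\tag{10}$$

On this event $\|X_j\|^2\le5n$.

**Prior probability near the true mean.** Assume (10). Split an $m$-sparse $v$ into its signal part $v^0$ and the rest $v^1$. Put $x=\sqrt{n/m}\sum_jv_j^1$, so that $|x|\le\sqrt n\|v^1\|$. Then $\sqrt n\|v^1\|\le2\|Xv\|$ and $\sqrt n\|v^0\|\le3\|Xv\|$, which gives the eigenvalue bound stated in Section 2.3. If $v^0$ has at most $k/2$ nonzero entries, then

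$$\|Xv-\mu\|^2\ge\tfrac12(A-x)^2+\tfrac14x^2\ge A^2/6 .\tag{11}$$

In Proposition 2, take $t_g=t/4$ and $r_g=\delta\log p\cdot\mathbf 1\{g\le k\}$. By (9) and $kp^\delta\le G$, the logarithm of the right side of (1) is at most

$$C\log p+C\alpha\exp(L/4+C\sqrt L)\le C\log p+C\sqrt q=o(q).$$

Fix $c_1>0$ with $c_1q\le\min\{mt/4,\ (k\delta\log p)/2\}$. A set $S$ with $w(S)<c_1q$ has at most $m$ columns, of which at most $k/2$ are signal columns. On $U=\{\|Xb-\mu\|\le A/10\}$, inequality (11) gives $\|P_S^\perp Xb\|\ge0.3A$ for all such $S$. With $\lambda=c_1q/(0.09A^2)$, the exponent in (1) is therefore at least $17c_1q/18$ on $U$. Hence, for every $A>0$,

$$\Pi(U)\le e^{-c_1q/2}.\tag{12}$$

**Prior probability of the imitating allocations.** Let $\omega>0$ be a small constant. From here on, $C$ does not depend on $\omega$. Set

$$d=\lceil L/t\rceil,\qquad h=\lfloor\omega q/L\rfloor,\qquad m_0=hd .$$

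Then $h\to\infty$ and $\omega q/(2t)\le m_0\le2\omega q/t\le m$. For unknown variance, let $a^2=(\delta/24)\log p$. For known variance, let $a^2$ be the minimum of this value and $\omega\sqrt{nq}/m_0$. Put

$$\mathcal E=m_0a^2,\qquad A=\frac{3m_0a}{2\sqrt m}.$$

We have $1\le\mathcal E\le\min(q^2,C\omega n)$. For fixed $\omega$, we have $A^2\asymp\mathcal E\asymp n\epsilon_n^2$. In particular, $b^\star$ is bounded.

Among the last $G-k$ groups, fix $h$ disjoint blocks of $G'\ge G/(2h)$ groups each. Within each of these groups, fix $d$ disjoint cells of $M'\ge M/(2d)$ columns each. A *pattern* $J$ chooses one group from each block and one column from each cell of the chosen groups. There are $N=(G'M'^d)^h$ patterns.

Let $E_J$ be the intersection of the events of Lemma 2, with $\eta=q^{-3}$, for $\phi$ and the chosen $\varphi_g$. These events are disjoint, because $\eta<\min\{1/(4h),1/(4d)\}$. Furthermore,

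$$N\Pr(E_J)\ge(Ch)^{-h}\alpha^{h-1}\,\eta^{B(h+1)}\,\{(Cd)^{-d}\zeta^{d-1}\}^h\ge e^{-ChL}\ge e^{-C\omega q}.\tag{13}$$

For the second inequality, note that $\log(Ch/\alpha)$, $\log(1/\eta)$ and $\log(Cd)$ are at most $CL$. If $d\ge2$, then $t=\log(e+L/\zeta)$ and $d\le2L$, so $(d-1)\log(Cd/\zeta)\le(L/t)\,Ct=CL$.

**Integrated likelihood.** Restrict $\tau^2$ to $[\mathcal E/n,2\mathcal E/n]$, which has probability at least $n^{-C}=e^{-o(q)}$. On $E_J$ and for $\sigma^2\in[1/2,2]$, each coordinate of $\beta=\sqrt n\,b_J$ has variance in $[a^2/32,16a^2]$. The law of $\beta$ therefore dominates $C^{-m_0}$ times the uniform law on $[a,2a]^{m_0}$. We index its coordinates by block and cell.

Given the scales, the other columns contribute an independent centered vector whose expected squared norm is at most $40\mathcal E\eta\le1$. By Jensen's inequality, integrating it out reduces the likelihood by a factor of at most $e$.

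Define a probability measure $\mathsf Q$ on $(\beta,\sigma^2)$ as follows. The vector $\beta$ is uniform on $[a,2a]^{m_0}$. For known variance, $\sigma^2=1$. Otherwise, $\sigma^2$ is uniform on $1-\|\beta\|^2/n+[0,1/n]$, where its prior density is bounded below if $\omega$ is small.

Write $\varepsilon=(\varepsilon_0,z)$ according to the two summands, and put $x=m^{-1/2}\sum_j\beta_j$ and $\nu=\sigma^2+\|\beta\|^2/n\ge1$. Summing over the patterns and using (13),

$$D_n\ge e^{-C\omega q-o(q)}\int F_1F_2F_3\,d\mathsf Q,\tag{14}$$

where

$$F_1=\frac{f_{\sigma^2}(\varepsilon_0+(A-x)\bar e)}{f_1(\varepsilon_0)},\qquad F_2=\frac{f_\nu(z)}{f_1(z)},\qquad F_3=\frac1N\sum_J\frac{f_{\sigma^2}(z-W_J\beta/\sqrt n)}{f_\nu(z)} .$$

We work on the event $\|\varepsilon_0\|^2\le2k$, $\big|\|z\|^2-(n-k)\big|\le\sqrt{nq}$, whose probability tends to one.

Under $\mathsf Q$, the variable $x$ has mean $A$ and variance at most $a^2/12$. With $\mathsf Q$-probability at least $11/12$, we thus have $|x-A|\le a$ and $F_1\ge e^{-Ck-2a^2}=e^{-o(q)}$.

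For unknown variance, $\nu\le1+1/n$ and $F_2\ge e^{-1/2}$. For known variance, $\nu-1\le4\omega\sqrt{q/n}$ and

$$\log F_2\ge-\tfrac12n(\nu-1)^2-\tfrac12(\nu-1)\sqrt{nq}\ge-10\,\omega q .$$

**A second moment bound.** For $F_3$ we use the comparison with a variance-matched null from sparse detection theory (Ingster et al., 2010; Reeves et al., 2019). Fix $(z,\beta,\sigma)$ and average over $W$, without conditioning on (10). Then $\mathbb E_WF_3=1$.

For two patterns, put $\varrho=\sum_{j\in J\cap J'}\beta_j^2/(n\nu)$, which lies in $[0,1/2]$ for small $\omega$. The expected product of their numerators in $F_3$ is the density at $(z,z)$ of a normal pair with variances $\nu$ and correlation $\varrho$. The expected product of their terms is therefore

$$(1-\varrho^2)^{-(n-k)/2}\exp\Big\{\frac{\|z\|^2\varrho}{\nu(1+\varrho)}\Big\}\le e^{3n\varrho}\le e^{12a^2|J\cap J'|}\le p^{\delta|J\cap J'|/2}.$$

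Averaging over independent uniform patterns,

$$\mathbb E_WF_3^2\le\left[1+\frac{(1+p^{\delta/2}/M')^d-1}{G'}\right]^h\le\exp\big(Cm_0^2\,p^{\delta/2-1}\big)\to1 .$$

Here we used (3), $d\le C\log p$ and $m_0\le q$. Thus $\Pr_W(F_3<1/2)\to0$ uniformly. By Fubini's theorem and Markov's inequality, $\mathsf Q(F_3\ge1/2)\ge3/4$ with probability tending to one.

**Conclusion.** Inserting these bounds into (14) gives $D_n\ge e^{-C\omega q-o(q)}$, with probability tending to one jointly in $(W,\varepsilon)$. Fix $\omega$ with $C\omega<c_1/4$. We can then select deterministic matrices $W$ that satisfy (10) and have $P_\star(D_n<e^{-c_1q/4})\to0$. By (4) and (12), $E_\star\Pi(U\mid y)\to0$. Since $A\asymp\sqrt n\,\epsilon_n$, this proves (b). ∎
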